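# Beyond Log-Concavity: The Query Complexity of Gaussian Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian variational inference fits a Gaussian to a target $\pi\propto e^{-V}$. If $V$ is smooth and Gaussian integrals are free, $O(\varepsilon^{-2})$ iterations find an $\varepsilon$-stationary Gaussian. Black-box algorithms can only evaluate $V$ and its derivatives at points. Their gradient estimators have Blum–Gladyshev ($\mathsf{BG}$-0) noise, under which the best generic rate is $\varepsilon^{-4}$ even with variance reduction. We show that the optimal exponent for Gaussian variational inference is $3$. Normalized STORM needs $\widetilde O(\mathrm{poly}(d)\,\varepsilon^{-3})$ gradient evaluations, with no convexity, growth condition or bounded domain. Conversely, every randomized algorithm needs $\widetilde\Omega(\varepsilon^{-3})$ queries in dimension $O(\log^2(1/\varepsilon))$, even if each query returns all derivatives of $V$ exactly. Both results hold for the full-rank and mean-field families.

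## 1 Introduction

Gaussian variational inference (VI) approximates a density $\pi\propto e^{-V}$ on $\mathbb R^d$ by solving

$$
\min_{w=(m,C)}F(w),\qquad F(w):=\mathbb E_{z\sim\mathcal N(0,I)}V(m+Cz)-\log|\det C|. \tag{1}
$$

Up to an additive constant, $F(w)=\mathrm{KL}(\mathcal N(m,CC^\top)\,\|\,\pi)$. Without log-concavity the problem is nonconvex, and one asks for a point with $\|\nabla F(w)\|\le\varepsilon$. The stationarity equations are also the starting point of the accuracy theory of Gaussian VI [22].

For smooth $V$, Diao et al. [3] find such a point in $O(\varepsilon^{-2})$ iterations, each of which integrates $\nabla V$ and $\nabla^2V$ exactly. Their guarantees for the implementable, sampled algorithm require convexity, as do those of Domke et al. [7]. Nonconvex guarantees for sampled gradients add a growth condition on $V$ [8] or assume that the iterates stay bounded [10]. This leaves a basic question open: how many evaluations of a smooth target does it take to find a stationary Gaussian?

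The difficulty is the noise. The reparameterization estimator has a variance bound that is quadratic in the parameters [5, 7], which is the $\mathsf{BG}$-0 model. Under that model and mean-square smoothness, the optimal generic complexity is $\Theta(\varepsilon^{-4})$ [1, 2]. Generic lower bounds, however, do not apply to (1). The oracle for $V$ is exact, and the algorithm may use any quadrature rule or control variate it likes.

**Why normalization helps.** Upadhyay, Fazla and Hashemi [1] observed that $T$ normalized steps of length $\gamma$ stay within distance $\gamma T$ of the initial point, whatever the noise does. A distance-dependent variance then becomes a quantity fixed in advance. We apply this idea to the scale matrix $C$, with $\gamma T$ of order $1/\varepsilon$. We also show that, given the objective gap, the variance in (1) depends only logarithmically on $\|C\|$. The radius that costs a factor $1/\varepsilon$ in the generic theory therefore costs only logarithms here.

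**Why exact queries do not help further.** For suitable $V$, the potential cancels the entropy along many scaling directions. In these flat directions we hide a path with about $1/\varepsilon$ segments, encoded in the signs of exponentially many small bumps. A Gaussian averages the bumps and feels the path. A query sees one sign, and about $\varepsilon^{-2}$ signs are needed to learn each segment.

### 1.1 Contributions

We address three questions.

**Q1. Is smoothness of the target enough for black-box VI to beat the generic $\mathsf{BG}$-0 rate?**

Yes. For $\beta$-smooth $V$ and initial gap $\Delta$, normalized STORM uses

$$
\widetilde O\!\left(\frac{\beta d^2}{\varepsilon^2}+\frac{\beta^{3/2}\,d\,\Delta\sqrt{d+\Delta}}{\varepsilon^3}\right) \tag{2}
$$

evaluations of $\nabla V$ (Theorem 1).

**Q2. Can a better estimator, or higher derivatives, lower the exponent?**

No. Every randomized algorithm needs $\widetilde\Omega(\varepsilon^{-3})$ queries, already for $\beta=O(1)$, $\Delta=1$ and $d=O(\log^2(1/\varepsilon))$ (Theorem 2). Hence no guarantee of the form $\mathrm{poly}(d)\,\varepsilon^{-c}$ holds with $c<3$.

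**Q3. Does the mean-field restriction change the exponent?**

No. Both theorems also hold for diagonal covariances.

**Table 1.** Stationarity guarantees for smooth nonconvex problems. Only the dependence on $\varepsilon$ is shown.

| Work | Access | Additional setting | Complexity |
|---|---|---|---|
| Diao et al. [3] | exact Gaussian integrals | none | $O(\varepsilon^{-2})$ |
| Kim et al. [8] | $\nabla V$ | quadratic growth, smooth reparameterization | $O(\varepsilon^{-4})$ |
| [1, 2] | stochastic gradients | generic $\mathsf{BG}$-0, mean-square smooth | $\Theta(\varepsilon^{-4})$ |
| **Theorem 1** | $\nabla V$ | none | $\widetilde O(\varepsilon^{-3})$ |
| **Theorem 2** | all derivatives of $V$ | $d\gtrsim\log^2(1/\varepsilon)$ | $\widetilde\Omega(\varepsilon^{-3})$ |

## 2 Related Work

**Guarantees for Gaussian VI.** For log-concave targets, rates are known in the Bures–Wasserstein geometry and in parameter space [3, 4, 7, 8, 23]. Domke proved that the energy term inherits the smoothness of $V$ and that optimal scales are bounded below [6], and he derived quadratic variance bounds [5]. Kim et al. [9] verify the ABC variance condition of [17] under quadratic growth. Our Lemma 2 is a bound of that type without the growth condition.

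The closest lower bound is due to Park, Jang and Chen [11]. For strongly log-concave targets with condition number $\kappa$, they show that constant objective accuracy requires $\kappa^{1-o(1)}$ pointwise queries. Their instance hides a single cap and does not address the dependence on accuracy.

**Normalization and variance reduction.** STORM is due to Cutkosky and Orabona [15], and the descent inequality for normalized steps follows Cutkosky and Mehta [16]. From [1] we take trajectory control under unbounded variance, the one-time initialization batch, and the strategy of absorbing the feedback between estimator error and descent.

**Hidden paths.** Chain constructions give the optimal lower bounds for generic nonconvex optimization [13, 14]. They use dimension polynomial in $1/\varepsilon$, so they cannot exclude a bound such as $\mathrm{poly}(d)\,\varepsilon^{-2}$. Hidden paths in low dimension appear in [18, 19]. Pairing a descending path with an ascending one, to avoid stray stationary points, is an idea from [20]. Bumps with random signs are Bakhvalov's device for integration lower bounds; see [21].

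## 3 Preliminaries

**Notation.** We write $\|w\|^2=\|m\|^2+\|C\|_F^2$ and $\Sigma=CC^\top$. The notation $\widetilde O,\widetilde\Omega$ hides logarithmic factors.

**Problem Formulation.** In the *full-rank* family, $C$ is any invertible matrix. In the *mean-field* family, $C$ is positive diagonal, and every matrix gradient is replaced by its diagonal part. Let $F^*$ be the infimum of $F$ over the chosen family. It is finite because $e^{-V}$ is integrable. With $X=m+Cz$, Gaussian integration by parts gives

$$
\nabla F(w)=\Big(\mathbb E\nabla V(X),\ \big(\mathbb E\nabla^2V(X)-\Sigma^{-1}\big)C\Big). \tag{3}
$$

In the full-rank family, $\|\nabla F(w)\|$ equals the Bures–Wasserstein gradient norm used in [3]. We call $w$, or the law of $X$, *$\varepsilon$-stationary* if $\|\nabla F(w)\|\le\varepsilon$.

**Assumption 1 (Smooth target).** $V\in C^2$, $e^{-V}$ is integrable, and $\|\nabla^2V\|_{\rm op}\le\beta$ everywhere. The algorithm is given $w^0$ and $\Delta>0$ with $F(w^0)-F^*\le\Delta$.

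Replacing $V(x)$ by $V(x/\sqrt\beta)$ reduces to $\beta=1$ and replaces $\varepsilon$ by $\varepsilon/\sqrt\beta$.

## 4 Normalized STORM for Smooth Targets

Let $\beta=1$ and $\ell(w):=\mathbb EV(m+Cz)$. The reparameterization estimator of $\nabla\ell$ is

$$
g(w;z):=\big(\nabla V(m+Cz),\ \nabla V(m+Cz)z^\top\big).
$$

Let $\Pi$ raise every singular value of $C$ that is below $1$ to $1$. This never increases $F$ (Lemma 1), so we assume $w^0=\Pi(w^0)$. Let $v^0$ be the average of $N_{\rm init}$ independent copies of $g(w^0;z)$. With a fresh Gaussian $z^{t+1}$ at each step, iterate

$$
\begin{aligned}
u^t&=v^t-\big(0,(C^t)^{-\top}\big),\qquad
w^{t+1}=\Pi\Big(w^t-\gamma\frac{u^t}{\|u^t\|}\Big),\\
v^{t+1}&=g(w^{t+1};z^{t+1})+(1-\eta)\big(v^t-g(w^t;z^{t+1})\big),
\end{aligned} \tag{4}
$$

where $0/0:=0$. The output $\widehat w$ is uniform on $\{w^0,\dots,w^{T-1}\}$.

**Theorem 1 (Upper bound).** *Suppose Assumption 1 holds with $\beta=1$, and let $\varepsilon\in(0,1]$. Set*

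$$
\Lambda=\log\Big(\|C^0\|_{\rm op}+\frac{4(1+\Delta)}{\varepsilon}\Big),\qquad
\sigma^2=120(d+\Lambda)(\Delta+d\Lambda),
$$

$$
\eta=\frac{\varepsilon^2}{100\sigma^2},\qquad
\gamma=\frac{\eta\sigma}{\sqrt{8(d+3)}},\qquad
N_{\rm init}=\Big\lceil\frac1\eta\Big\rceil,\qquad
T=\Big\lceil\frac{4\Delta}{\gamma\varepsilon}\Big\rceil .
$$

*In either family, $\mathbb E\|\nabla F(\widehat w)\|\le\varepsilon$. The method evaluates $\nabla V$ at most*

$$
N_{\rm init}+2T=O\big(\sigma^2\varepsilon^{-2}+\sqrt d\,\sigma\Delta\,\varepsilon^{-3}\big)
$$

*times. For general $\beta$ and $\varepsilon\le\sqrt\beta$, this gives (2).*

**Discussion on Theorem 1.** The proof is in Appendix A.

- *Where the logarithm comes from.* Smoothness bounds $\|\nabla V\|^2$ by $2(V-\inf V)$. The expectation of $V-\inf V$ exceeds the objective gap by at most $\log|\det C|+d/2$. Normalization bounds this determinant on every run.
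- *The guarantee is unconstrained.* We impose no upper bound on $C$ or $m$. The theorem controls the full gradient of $F$, even though the iteration uses $\Pi$.

## 5 A Matching Lower Bound under Exact Queries

A *query* at $x$ now returns $V(x)$ and all derivatives of $V$ at $x$. Algorithms may be adaptive and randomized, and computation between queries is unrestricted.

**Theorem 2 (Lower bound).** *There are absolute constants $\beta_0,c_0,c_1,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $d\ge c_0\log^2(1/\varepsilon)$, and fix either family. For every algorithm that makes at most*

$$
\varepsilon^{-3}\big/\log^{c_1}(1/\varepsilon)
$$

*queries and outputs a Gaussian in the family, there is $V\in C^\infty(\mathbb R^d)$ such that:*

1. *Assumption 1 holds with $\beta=\beta_0$, $w^0=(0,I)$ and $\Delta=1$;*
2. *$\mathrm{KL}(\mathcal N(0,I)\,\|\,\pi)\le c_0\log^2(1/\varepsilon)$;*
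3. *the output is $\varepsilon$-stationary with probability at most $1/5$.*

**Discussion on Theorem 2.** The proof is in Appendices B and C.

- *Optimality.* By Markov's inequality, the bound also applies to algorithms with $\mathbb E\|\nabla F\|\le\varepsilon/2$. After rescaling, the two theorems give complexity $\widetilde\Theta((\sqrt\beta/\varepsilon)^3)$ for $\Delta=1$ in every polylogarithmic dimension above the threshold.
- *The cost of integration.* With exact Gaussian integrals, $O(\varepsilon^{-2})$ iterations suffice [3]. Pointwise access costs a further factor $1/\varepsilon$, up to logarithms, however the queries are reused.
- *Comparison with sampling.* Relative Fisher information is the squared Wasserstein gradient norm of the same objective over all distributions. Chewi and Wibisono [12, Corollary 1] sample from a law with Fisher information at most $\varepsilon^2$ using $O(\beta d\,\mathrm{KL}_0/\varepsilon^2)$ expected evaluations of $V$ and of its proximal map. Here $\mathrm{KL}_0$ is the initial divergence, and the proximal map is a well-conditioned convex problem. By item 2, their count is $\widetilde O(\varepsilon^{-2})$ on our instances in dimension $O(\log^2(1/\varepsilon))$. In this sense, restricting to Gaussians makes stationarity harder.
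- *Two sizes of signal.* The hidden path lies in a deep valley, whose walls are easy to detect. We arrange that the walls only check a guess of the next segment. Information that helps to find that segment is carried by a slope of size $\widetilde O(\varepsilon)$.

## 6 Conclusion

For smooth targets, the optimal accuracy exponent of black-box Gaussian VI is $3$, among guarantees polynomial in the dimension. It lies strictly between the exponent $2$ available with exact integration and the exponent $4$ of generic $\mathsf{BG}$-0 optimization. Our bounds do not determine the optimal powers of $d$ and $\Delta$. They also leave open the exponent in a fixed dimension, where quadrature can outperform Monte Carlo.

## References

[1] A. Upadhyay, A. Fazla, A. Hashemi. Beyond bounded variance: Variance-reduced normalized methods for nonconvex optimization under Blum–Gladyshev noise. arXiv:2605.15314, 2026.

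[2] A. Fazla, E. C. Kaya, A. Upadhyay, A. Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. arXiv:2604.16620, 2026.

[3] M. Diao, K. Balasubramanian, S. Chewi, A. Salim. Forward-backward Gaussian variational inference via JKO in the Bures–Wasserstein space. ICML, 2023.

[4] M. Lambert, S. Chewi, F. Bach, S. Bonnabel, P. Rigollet. Variational inference via Wasserstein gradient flows. NeurIPS, 2022.

[5] J. Domke. Provable gradient variance guarantees for black-box variational inference. NeurIPS, 2019.

[6] J. Domke. Provable smoothness guarantees for black-box variational inference. ICML, 2020.

[7] J. Domke, G. Garrigos, R. Gower. Provable convergence guarantees for black-box variational inference. NeurIPS, 2023.

[8] K. Kim, J. Oh, K. Wu, Y.-A. Ma, J. R. Gardner. On the convergence of black-box variational inference. NeurIPS, 2023.

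[9] K. Kim, K. Wu, J. Oh, J. R. Gardner. Practical and matching gradient variance bounds for black-box variational Bayesian inference. ICML, 2023.

[10] H. Labarrière, C. Molinari, S. Villa, L. Rosasco. SGD for variational inference: Tackling unbounded variance via preconditioning and dynamic batching. arXiv:2605.07531, 2026.

[11] J. R. Park, U. Jang, Y. Chen. Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020, 2026.

[12] S. Chewi, A. Wibisono. Complexity of non-log-concave sampling in Fisher information. arXiv:2605.15859, 2026.

[13] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[14] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[15] A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.

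[16] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.

[17] A. Khaled, P. Richtárik. Better theory for SGD in the nonconvex world. *TMLR*, 2023.

[18] S. A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 1993.

[19] S. Bubeck, D. Mikulincer. How to trap a gradient flow. COLT, 2020.

[20] J. Fearnley, P. Goldberg, A. Hollender, R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. STOC, 2021.

[21] E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

[22] A. Katsevich, P. Rigollet. On the approximation accuracy of Gaussian variational inference. *Annals of Statistics*, 2024.

[23] K. Kim, Q. Fu, Y.-A. Ma, J. R. Gardner, T. Campbell. Stochastic gradient variational inference with Price's gradient estimator from Bures–Wasserstein to parameter space. arXiv:2602.18718, 2026.

## Appendix A. Proofs for Normalized STORM

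Throughout this appendix $\beta=1$ and $e^t:=v^t-\nabla\ell(w^t)$, so that $u^t=\nabla F(w^t)+e^t$. Taking diagonal parts only decreases the norms of the estimators, so the proofs cover both families.

### A.1 Auxiliary inequalities

**Lemma 1 (Trajectory control and descent).** *The map $\Pi$ does not increase $F$. If $\gamma\le1/2$, the iterates (4) satisfy*

$$
\|w^{t+1}-w^t\|\le2\gamma,\qquad \|C^t\|_{\rm op}\le\|C^0\|_{\rm op}+t\gamma,
$$

$$
F(w^{t+1})\le F(w^t)-\gamma\|\nabla F(w^t)\|+2\gamma\|e^t\|+3\gamma^2. \tag{5}
$$

*Proof.* Let $C=\sum_is_ia_ib_i^\top$ be a singular value decomposition. By (3),

$$
\partial F/\partial s_i=s_i\,a_i^\top\mathbb E[\nabla^2V(X)]a_i-1/s_i\le s_i-1/s_i .
$$

This is nonpositive for $s_i\le1$, which proves the first claim.

Let $\widetilde w$ be the point reached before $\Pi$ is applied. All singular values of $C^t$ are at least $1$. The ordered vector of singular values is $1$-Lipschitz in the Frobenius norm (Mirsky's inequality), so $\|\Pi(\widetilde w)-\widetilde w\|\le\gamma$. Moreover, $\|C^{t+1}\|_{\rm op}\le\max\{1,\|C^t\|_{\rm op}+\gamma\}$. Both trajectory bounds follow.

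On the segment from $w^t$ to $\widetilde w$, all singular values are at least $1/2$. The second derivative of $F$ in a direction $(a,B)$ is therefore at most

$$
\mathbb E\|a+Bz\|^2+\operatorname{tr}\big((C^{-1}B)^2\big)\le5\|(a,B)\|^2 .
$$

Finally, $\langle\nabla F(w^t),u^t/\|u^t\|\rangle\ge\|u^t\|-\|e^t\|\ge\|\nabla F(w^t)\|-2\|e^t\|$. Taylor's theorem gives (5). ∎

**Lemma 2 (Logarithmic dependence on the scale).** *For all $w,w'$,*

$$
\mathbb E\|g(w;z)-g(w';z)\|^2\le(d+3)\|w-w'\|^2 .
$$

*If $R\ge5$ and $\|C\|_{\rm op}\le R$, then*

$$
\mathbb E\|g(w;z)\|^2\le24(d+\log R)\big(F(w)-F^*+3d\log R\big).
$$

*Proof.* Write $w-w'=(a,B)$. As in [5], the first expectation is at most

$$
\mathbb E\big[\|a+Bz\|^2(1+\|z\|^2)\big]=(d+1)\|a\|^2+(d+3)\|B\|_F^2 .
$$

For every $x$ we have $F^*\le F(x,I)\le V(x)+d/2$. Hence

$$
f(z):=V(m+Cz)-F^*+d/2+1\ge1 .
$$

Smoothness gives $\|\nabla V\|^2\le2(V-\inf V)$, so $\|\nabla V(m+Cz)\|^2\le2f(z)$. By the Gaussian Poincaré inequality, $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2\le2R^2\mathbb Ef$. Thus $\mathbb Ef^2\le(1+2R^2)(\mathbb Ef)^2$.

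Apply Jensen's inequality under the density $f/\mathbb Ef$, and then Cauchy–Schwarz with $\mathbb Ee^{\|z\|^2/4}=2^{d/2}$:

$$
\exp\Big(\frac{\mathbb E[f\|z\|^2]}{8\,\mathbb Ef}\Big)\le\frac{\mathbb E[fe^{\|z\|^2/8}]}{\mathbb Ef}\le(1+2R^2)^{1/2}\,2^{d/4}.
$$

Since $1+2R^2\le R^3$, we get $\mathbb E[f\|z\|^2]\le(12\log R+2d)\mathbb Ef$. Therefore

$$
\mathbb E\|g\|^2\le2\mathbb E[f(1+\|z\|^2)]\le24(d+\log R)\,\mathbb Ef .
$$

It remains to note that $\mathbb Ef=F(w)-F^*+\log|\det C|+d/2+1\le F(w)-F^*+3d\log R$. ∎

### A.2 Proof of Theorem 1

The parameters satisfy $\gamma\le\varepsilon/12$ and $\gamma T\le4(1+\Delta)/\varepsilon$. By Lemma 1, $\|C^t\|_{\rm op}\le e^\Lambda$ for all $t\le T$, and $e^\Lambda\ge5$. Define

$$
\mathcal E:=\max_{t<T}\big(\mathbb E\|e^t\|^2\big)^{1/2},
$$

which is finite because the iterates lie in a fixed bounded set.

**Step 1: descent.** Summing (5), for every $t\le T$,

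$$
\mathbb EF(w^t)-F^*+\gamma\sum_{s<t}\mathbb E\|\nabla F(w^s)\|\le\Delta+\gamma T(2\mathcal E+3\gamma). \tag{6}
$$

**Step 2: noise along the trajectory.** The right side of (6) is at most $2(1+\Delta)(1+4\mathcal E/\varepsilon)$. Lemma 2 then gives

$$
\mathbb E\|g(w^t;z^{t+1})\|^2\le\sigma^2(1+4\mathcal E/\varepsilon).
$$

Applied at $w^0$, it also gives $\mathbb E\|e^0\|^2\le\sigma^2/N_{\rm init}\le\eta\sigma^2$.

**Step 3: estimator recursion.** We have $e^{t+1}=(1-\eta)e^t+Z_t+\eta\zeta_t$. Here $Z_t$ and $\zeta_t$ are $g(w^{t+1};z^{t+1})-g(w^t;z^{t+1})$ and $g(w^t;z^{t+1})$, each centered given the past. By Lemmas 1 and 2,

$$
\mathbb E\|e^{t+1}\|^2\le(1-\eta)\mathbb E\|e^t\|^2+8(d+3)\gamma^2+2\eta^2\sigma^2(1+4\mathcal E/\varepsilon).
$$

Since $8(d+3)\gamma^2=\eta^2\sigma^2$, unrolling yields

$$
\mathcal E^2\le\eta\sigma^2(4+8\mathcal E/\varepsilon)=\frac{\varepsilon^2}{25}\Big(1+\frac{2\mathcal E}{\varepsilon}\Big).
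$$

This forces $\mathcal E\le\varepsilon/4$.

**Step 4: stationarity.** Take $t=T$ in (6) and divide by $\gamma T$:

$$
\mathbb E\|\nabla F(\widehat w)\|\le\frac{\Delta}{\gamma T}+2\mathcal E+3\gamma\le\frac\varepsilon4+\frac\varepsilon2+\frac\varepsilon4=\varepsilon. \qquad∎
$$

## Appendix B. A Long Chain in Logarithmic Dimension

### B.1 Construction

Let $J\ge100$ be an integer, let $k$ be even with $2^{k/2}\ge J^5$, and put $K=3k+1$. A point of $Q:=[-100,100]^K$ is written $p=(s,y^0,y^1,y^2)$, with a scalar $s$ and three *registers* $y^i\in\mathbb R^k$.

Set $u_{-1}=u_0=0$. For $1\le j\le J+1$, define the *key* $u_j\in\{0,10\}^k$ as follows. Its first $k/2$ entries encode $j$ in binary, and its other entries are uniformly random. The keys are independent. Define

$$
D_j(p):=\|y^{j\bmod3}-u_j\|_\infty .
$$

For $1\le j\le J$, we say that $p$ *touches* $j$ if $D_j(p)<3$. Keys assigned to the same register are at distance $10$, so a point touches at most three indices.

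Let $H=3000$, $A=10^6J$ and $M=10^8J$, and set

$$
\chi(s)=\min\{1,(s-2)_+\},\qquad\lambda(s)=5s_++A(s-1)_+ .
$$

For $1\le j\le J$, let

$$
\begin{aligned}
W_j&=(D_{j-1}-1)_++(D_j-1)_+,\\
G_j&=2(D_{j-1}+D_j)+(1-\chi(s))D_{j-2}+\chi(s)D_{j+1}+|\min\{s,2\}| .
\end{aligned}
$$

For $j=0$, let

$$
\begin{aligned}
W_0&=\min\{1,(D_{-1}-1)_++(D_0-1)_+\},\\
G_0&=2(D_{-1}+D_0)+D_1-\min\{s,2\}.
\end{aligned}
$$

The chain function is

$$
\Phi:=\min_{0\le j\le J}\Phi_j,\qquad
\Phi_j:=G_j+\lambda(s)W_j+H(j+1)(1-2\chi(s))+(s-3)_+ . \tag{7}
$$

We call $D_{j-1}$ and $D_j$ the *locks* of piece $j$. They hold two registers in place. Near $s=3$, descent moves the third register forward to $u_{j+1}$. On the ridge $s=2$, descent moves it back to $u_{j-2}$.

On $Q$, all distances are at most $110$, so $G_j\in[-2,650]$. In particular,

$$
|G_i-G_j|\le1000\quad\text{for all }i,j. \tag{8}
$$

Also $-M\le\Phi\le\Phi_0\le M$ on $Q$.

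### B.2 Absence of stationary points

The function $\Phi$ is piecewise polynomial and Lipschitz on $Q$. Write $\Phi'(p;v)$ for its one-sided directional derivative. The next lemma gives one direction that works throughout a neighborhood, so its conclusion survives averaging.

**Lemma 3 (Locally constant ascent direction).** *Suppose $p\in[-90,90]^K$ does not touch $J$. There is $v$ with $\|v\|_\infty=1$ such that*

$$
\Phi'(p';v)\ge\tfrac12\qquad\text{for all }p'\in\mathcal B:=\{p':\|p'-p\|_\infty<0.01\}.
$$

*If $\|p\|_\infty>50$, one can also ensure $v_ip_i\ge0$ for all $i$.*

*Proof.* A piece is *active* at $p'$ if it attains the minimum in (7). It suffices to show that each piece increases at rate at least $1/2$ wherever it is active in $\mathcal B$. All case distinctions refer to the center $p$. We use three facts.

**(F1)** Call piece $j$ *near* if both of its locks are below $2$ at $p$. Any two pieces have a lock in a common register. If both are near, these two locks refer to the same key. Hence the near pieces lie in a set of two consecutive indices.

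**(F2)** If $D_i(p)\ge1/2$, let $e_i$ be the direction $(y^{i\bmod3}-u_i)/D_i(p)$ in that register. By convexity, on $\mathcal B$ the distance $D_i$ increases along $e_i$ at rate at least $(D_i(p)-0.02)/D_i(p)\ge0.9$. Other distances in that register decrease at rate at most $1$.

**(F3)** On $\mathcal B$, each $W_j$ is within $0.02$ of $W_j(p)$.

Let $\partial_s$ denote the direction of increasing $s$.

**Case 1: $\|p\|_\infty>50$.** If $|s|>50$, every piece increases at rate at least $1$ along $\operatorname{sign}(s)\partial_s$.

Otherwise some register $y$ has $\|y\|_\infty>50$, and we take $v=y/\|y\|_\infty$ in that register. By convexity, every distance in the register increases at rate at least $1-20.02/50>1/2$. Each $G_j$ puts total weight at least $1$ on these distances, and $W_j$ does not decrease. Both choices satisfy the sign condition.

From now on $\|p\|_\infty\le50$.

**Case 2: $s<1.9$.** Here $\chi=0$ on $\mathcal B$. If $s>1/2$ and $W_0\ge1/2$, take $\partial_s$. Pieces $j\ge1$ increase at rate at least $1$, and piece $0$ at rate at least $5\cdot0.48-1$.

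Otherwise, only pieces $0$ and $1$ can be active, and piece $1$ only at points where $D_{-1}>1$. To see this, note from (8) that

$$
\Phi_j-\Phi_0\ge2000+\lambda(W_j-W_0)\qquad(j\ge1).
$$

If $s\le1/2$, this is positive on $\mathcal B$ because $\lambda W_0\le3$. If $W_0<1/2$, then piece $0$ is near, so (F1) and (F3) give $W_j\ge0.98>W_0$ on $\mathcal B$ for $j\ge2$. Also $W_1\ge W_0$ wherever $D_{-1}\le1$.

If $D_{-1}\ge1/2$, the direction $e_{-1}$ increases both pieces at rate at least $0.9$. If $D_{-1}<1/2$, only piece $0$ is active. In that case use $e_0$ if $D_0\ge1/2$. Otherwise $W_0=0$ on $\mathcal B$, and $-\partial_s$ has rate $1$.

**Case 3: $s\ge1.9$ and $W_j\ge1/2$ for all $j$.** Along $\partial_s$, every piece increases at rate at least $0.48A-2H(J+1)-110>1$.

**Case 4: $s\ge1.9$ and $W_j<1/2$ for some $j$.** On $\mathcal B$ we have $\lambda\ge0.89A$. If piece $i$ is active at $p'\in\mathcal B$, comparison with piece $j$ gives

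$$
W_i(p')\le W_j(p')+\frac{HJ+1000}{0.89A}<0.53 .
$$

Thus $W_i(p)<1$, and every piece that is active somewhere in $\mathcal B$ is near. Call a piece *settled* if both of its locks are below $1/2$ at $p$. A settled piece is near, and its $W$ vanishes on $\mathcal B$.

*(a) No piece is settled.* Let $v$ be the sum of the $e_i$ over the distinct locks of near pieces that satisfy $D_i\ge1/2$. By (F1), they lie in different registers. In each near piece, one lock increases at rate at least $0.9$ and the other does not decrease. The third register contributes at least $-1$. The total rate is at least $0.8$.

*(b) Some piece $j$ is settled and $2.1<s<2.9$.* An active piece $i$ has $|i-j|\le1$, so $\lambda W_i\le H+1000$ wherever it is active. On $\mathcal B$ we have $\lambda'\le\lambda$. Hence

$$
\partial_s\Phi_i\le(H+1000)+110-2H<-1,
$$

and we take $-\partial_s$.

*(c) Some piece is settled and $s\ge2.9$.* Let $j$ be the largest settled index. Then $j<J$, since $p$ does not touch $J$, and $D_{j+1}\ge1/2$ by maximality. On $\mathcal B$ we have $\chi\ge0.89$, so $\Phi_i-\Phi_j\ge0.78H-1000>0$ for $i<j$. Only pieces $j$ and $j+1$ can be active. Along $e_{j+1}$, their rates are at least $0.9\cdot0.89-0.11>1/2$ and $1.8$, respectively.

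*(d) Some piece is settled and $s\le2.1$.* Let $j$ be the smallest settled index. On $\mathcal B$ we have $\chi\le0.11$, so $\Phi_i-\Phi_j\ge0.78H-1000>0$ for $i>j$. If $j=0$, the direction $-\partial_s$ has rate at least $1$. If $j\ge1$, then $D_{j-2}\ge1/2$ by minimality, and only pieces $j$ and $j-1$ can be active. Along $e_{j-2}$, their rates are again at least $0.9\cdot0.89-0.11$ and $1.8$. ∎

### B.3 Query lower bound for the chain

In the *coin game*, an algorithm queries points $p\in Q$. Each query returns a fresh random sign with mean $\Phi(p)/(2M)$.

**Lemma 4.** *An algorithm making at most $J^3$ queries in the coin game outputs a point touching $J$ with probability at most $1/10$.*

*Proof.* **Step 1: dependence on the keys.** Suppose $p$ does not touch $i\in\{1,\dots,J\}$. Then $W_i\ge2\ge W_0+1$, so

$$
\Phi_i-\Phi_0\ge\lambda+Hi(1-2\chi)-1000>0 .
$$

The last inequality uses $\chi=0$ for $s\le2$ and $\lambda\ge A$ for $s>2$.

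Fix $1\le j<J$, and call the indices $j+1,\dots,J$ *later*. Let $\Phi^{(j)}$ be $\min_{i\le j}\Phi_i$ with $u_{j+1}$ replaced by $0$. It depends only on $u_1,\dots,u_j$ and is bounded by $M$ in absolute value. The modified piece $j$ also satisfies the preceding inequality. Hence, if $p$ touches no later index,

$$
|\Phi(p)-\Phi^{(j)}(p)|\le10\cdot\mathbf 1\{p\text{ touches }j\}. \tag{9}
$$

**Step 2: each link is expensive.** Count the output as one more point of the run. Let $E_j$ be the event that some point touches a later index and at most $10J^2$ points touch $j$.

Consider two auxiliary games. The *reference game* always answers using $\Phi^{(j)}$. The *hybrid game* uses $\Phi$ at a query that is among the first $10J^2$ to touch $j$ and touches no later index. It uses $\Phi^{(j)}$ at all other queries.

By (9), the true and hybrid games can be coupled to generate the same points until a later index is touched, or until $j$ has been touched more than $10J^2$ times. Thus $\mathbb P(E_j)$ is at most the probability of touching a later index in the hybrid game.

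Two signs with means $\mu,\mu'\in[-1/2,1/2]$ have KL divergence at most $\frac43(\mu-\mu')^2$. Consider the joint law of the keys, the algorithm's randomness and the answers. By the chain rule and (9), its divergence between the hybrid and reference games is at most $10J^2\cdot\frac43(5/M)^2$. Pinsker's inequality bounds the total variation distance by $0.01$.

In the reference game, the points are independent of the later keys. Each point touches a given later index with probability at most $2^{-k/2}\le J^{-5}$. Therefore

$$
\mathbb P(E_j)\le0.01+(J^3+1)J^{-4}\le0.03 .
$$

**Step 3: counting.** At most $3(J^3+1)/(10J^2)\le J/3$ indices are touched by more than $10J^2$ points. If the output touches $J$, then at least $J-1-J/3\ge J/2$ of the events $E_j$ occur. By Markov's inequality, this has probability at most $0.06$. ∎

## Appendix C. Embedding the Chain in a Smooth Target

### C.1 Construction

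Set

$$
k=2\lceil5\log_2(1/\varepsilon)\rceil,\quad K=3k+1,\quad n=c_2K,\quad\alpha=n^{-c_3},\quad J=\Big\lfloor\frac{\alpha}{10^{10}n\varepsilon}\Big\rfloor ,
$$

where $c_2,c_3$ are large absolute integers chosen below. For small $\varepsilon$ we have $\varepsilon\le1/n$ and $100\le J\le1/\varepsilon$, so Appendix B applies. Moreover,

$$
\alpha/M\ge100n\varepsilon. \tag{10}
$$

In what follows, $c>0$ and the constants in $O(\cdot)$ are absolute and do not depend on $c_2$.

For $d\ge Kn$, split $x\in\mathbb R^d$ into blocks $x^{(1)},\dots,x^{(K)}\in\mathbb R^n$ and a remainder $x^{\rm rest}$. Put

$$
r_i(x)=\|x^{(i)}\|^2/n,\qquad p(x)=\big(50\log r_i(x)\big)_{i\le K}.
$$

**The base potential.** Fix a smooth function $a:[0,\infty)\to[1/5,5]$, constant near $0$ and near $\infty$, such that

$$
ra(r)\le1\ \text{ for }r\le\tfrac14,\qquad ra(r)=1\ \text{ on }[\tfrac14,4],\qquad ra(r)\ge1\ \text{ for }r\ge4. \tag{11}
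$$

For example, let $1/a$ be the function that clips $r$ to $[0.22,4.5]$, mollified with a symmetric kernel of radius $0.01$. Let $\nu(r)=\int_1^ra$, so that $\nu(r)\ge\log r$, with equality on $[1/4,4]$. Define

$$
V_0(x)=\frac n2\sum_{i=1}^K\nu(r_i(x))+\frac12\|x^{\rm rest}\|^2 .
$$

The gradient of $V_0$ in block $i$ is $a(r_i)x^{(i)}$. Its Hessian has norm at most $1+\sup_r(a+2r|a'|)=O(1)$.

**The random bumps.** Choose smooth functions $\varphi,\psi:\mathbb R\to[0,1]$ whose first two derivatives are $O(n^2)$ and which satisfy:

- $\varphi$ has compact support in $(-1/2,1/2)$, and $\int\varphi\ge1-1/(2n)$;
- $\psi(t)=0$ for $|t|\le1/(200n)$, and $\psi(t)=1$ for $|t|\ge1/(100n)$.

Set

$$
b(u)=\prod_{i=1}^K\varphi(u_i),\qquad\Theta(x)=\prod_{l=1}^n\psi\Big(x^{(1)}_l\big/\sqrt{r_1(x)}\Big).
$$

Then $\int b\ge1/2$, and $\Theta$ is invariant under positive scalings of the blocks.

Let $\omega(x)\in\{\pm1\}^n$ be the sign pattern of $x^{(1)}$. For each pattern $\omega$, draw an independent uniformly random translate $\Gamma_\omega$ of the lattice $\frac1{200}\mathbb Z^K$. Given the keys and the lattices, draw independent signs $\xi_{\omega,\theta}$ with means $\Phi(\theta)/(2M)$, for $\theta\in\Gamma_\omega\cap Q$. The target is

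$$
V=V_0+Y,\qquad Y(x)=\alpha\,\Theta(x)\sum_{\theta\in\Gamma_{\omega(x)}\cap Q}\xi_{\omega(x),\theta}\;b\big(200(p(x)-\theta)\big), \tag{12}
$$

with $Y=0$ wherever $p$ or $\omega$ is undefined.

The terms indexed by $(\omega,\theta)$ are smooth, finite in number, and have disjoint closed supports. On these supports, every $r_i$ lies in $[1/9,9]$. The chain and product rules bound the derivatives of $Y/\alpha$ up to order two by a fixed power of $n$. We choose $c_3$ so that every realization satisfies

$$
|Y|,\ \|\nabla Y\|,\ \|\nabla^2Y\|_{\rm op}\le1/n. \tag{13}
$$

Averaging over the signs and lattices, with the keys fixed, gives

$$
\overline Y(x):=\mathbb EY(x)=\frac{\alpha\,\Theta(x)}{2M}\int(\mathbf 1_Q\Phi)\Big(p(x)-\frac u{200}\Big)\,b(u)\,du. \tag{14}
$$

**Lemma 5 (Admissibility).** *Every realization of $V$ satisfies Assumption 1 with an absolute constant $\beta_0$, $w^0=(0,I)$ and $\Delta=1$. Moreover, $\mathrm{KL}(\mathcal N(0,I)\|\pi)=O(K\log n)$.*

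*Proof.* Smoothness follows from (13), and integrability from $a\ge1/5$.

Let $X\sim\mathcal N(m,\Sigma)$ in $\mathbb R^n$, where $\Sigma$ has eigenvalues $\tau_l$, and let $z\sim\mathcal N(0,I_n)$. By Anderson's inequality, $\|X\|$ stochastically dominates $\|X-m\|$. Concavity of the logarithm then gives

$$
\mathbb E\log\|X\|^2\ge\mathbb E\log\|z\|^2+\mathbb E\log\sum_l\tau_l\frac{z_l^2}{\|z\|^2}\ge\mathbb E\log\|z\|^2+\frac1n\log\det\Sigma .
$$

Apply this to every block of an arbitrary Gaussian on $\mathbb R^d$. Use $\nu\ge\log$ and Fischer's inequality, which bounds a covariance determinant by the product of the determinants of its diagonal blocks. The result is

$$
F^*\ge\frac{Kn}2\,\mathbb E\log\frac{\|z\|^2}n+\frac{d-Kn}2-\frac1n .
$$

Let $\kappa(r)=\frac n2(\nu(r)-\log r)$ and $r=\|z\|^2/n$. The function $\kappa$ vanishes on $[1/4,4]$, and $\mathbb E\kappa(r)^2=O(n^2)$. Chi-square concentration and Cauchy–Schwarz give $\mathbb E\kappa(r)=O(ne^{-cn})$. Hence

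$$
F(0,I)-F^*\le K\,\mathbb E\kappa(r)+2/n\le1 .
$$

Under $\pi_0\propto e^{-V_0}$, the blocks are independent and rotation invariant. In each block, $t=\log r_i$ has density proportional to $e^{-\kappa(e^t)}$, with normalizer at most $\int e^{t-\nu(e^t)}dt=O(1)$. Under $\mathcal N(0,I_n)$, the density of $t$ is bounded by $O(\sqrt n)$. Each block therefore contributes at most $O(\log n)+\mathbb E\kappa(r)$ to $\mathrm{KL}(\mathcal N(0,I)\|\pi_0)$. Adding $Y$ changes the divergence by at most $2/n$. ∎

### C.2 Structure of stationary Gaussians

Let $h(x)=Bx+b_0$ be an affine map, with $B$ diagonal in the mean-field case. The parameter direction $(Bm+b_0,BC)$ has squared norm $\mathbb E\|h(X)\|^2$. Differentiating $F$ in this direction shows that every $\varepsilon$-stationary Gaussian satisfies

$$
\big|\mathbb E\langle\nabla V(X),h(X)\rangle-\operatorname{tr}B\big|\le\varepsilon\,\big(\mathbb E\|h(X)\|^2\big)^{1/2}. \tag{15}
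$$

For a Gaussian law $q$ and $X\sim q$, define

$$
\rho_i=\big(\mathbb E\sqrt{r_i(X)}\big)^2,\qquad\bar p(q)=(50\log\rho_i)_{i\le K},\qquad\mathcal G=\Big\{\|p(X)-\bar p(q)\|_\infty\le\tfrac1{200}\Big\}.
$$

**Lemma 6 (Localization).** *For every realization of $V$, every $\varepsilon$-stationary $q$ satisfies:*

1. *$\mathbb Er_i(X)\le6$ and $\mathbb Er_i(X)^2=O(1)$ for all $i$, and $\bar p(q)\in[-90,90]^K$;*
2. *$q(\mathcal G^c)\le2Ke^{-cn}$;*
3. *$q(\omega(X)=\omega)\le2^{-n/3}$ for every pattern $\omega$;*
4. *$q(\mathcal G\cap\{\Theta=1\})\ge1/2$.*

*Proof.* Fix a block $i$ and a unit vector $e$ in it. In the mean-field case, take $e$ to be a coordinate vector. Put $S=\langle e,X\rangle$. Apply (15) with $h(x)=e\langle e,x\rangle$ and with $h(x)=e$. By (13),

$$
|\mathbb E[a(r_i)S^2]-1|\le\frac2n(\mathbb ES^2)^{1/2},\qquad|\mathbb E[a(r_i)S]|\le\frac2n. \tag{16}
$$

Since $a\ge1/5$, the first inequality gives $\mathbb ES^2\le6$. As $S$ is Gaussian, $\mathbb ES^4\le3(\mathbb ES^2)^2=O(1)$. Averaging over coordinates gives the moment bounds in item 1.

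In both families, the block covariance satisfies $\Sigma_{ii}\preceq6I$. So $\sqrt{r_i(X)}$ is a $\sqrt{6/n}$-Lipschitz function of a standard Gaussian. The Poincaré and Gaussian concentration inequalities give

$$
\operatorname{Var}\sqrt{r_i}\le6/n,\qquad\mathbb P\big(|\sqrt{r_i}-\sqrt{\rho_i}|>t\big)\le2e^{-nt^2/12}. \tag{17}
$$

The function $t\mapsto a(t^2)$ is Lipschitz, so $\mathbb E(a(r_i)-a(\rho_i))^2=O(1/n)$. By Cauchy–Schwarz, (16) becomes

$$
a(\rho_i)\,\mathbb ES^2=1+O(n^{-1/2}),\qquad\mathbb ES=O(n^{-1/2}).
$$

Average the first relation over coordinates and use $\mathbb Er_i=\rho_i+O(1/n)$. This gives $\rho_i=1/a(\rho_i)+O(n^{-1/2})\in[1/6,6]$. Item 1 follows because $50\log6<90$, and item 2 follows from (17). We have also shown, in both families, that

$$
\|\Sigma_{ii}/\rho_i-I\|_{\rm op}=O(n^{-1/2}),\qquad\|m^{(i)}\|=O(1).
$$

Let $q_1$ be the density of $X^{(1)}/\sqrt{\rho_1}$, and let $\phi$ be the standard Gaussian density. In an eigenbasis, $q_1$ has means $\mu_l$ and variances $\tau_l=1+O(n^{-1/2})$. Then

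$$
\int\frac{q_1^2}{\phi}=\prod_{l=1}^n\frac{\exp(\mu_l^2/(2-\tau_l))}{\sqrt{1-(\tau_l-1)^2}}=O(1).
$$

Each orthant has $\phi$-measure $2^{-n}$. By Cauchy–Schwarz, its $q_1$-measure is $O(2^{-n/2})$, which proves item 3.

On $\mathcal G$ we have $\sqrt{r_1}\le3$. There $\Theta=1$ unless $|X^{(1)}_l|<3/(100n)$ for some $l$. Each coordinate has variance at least $1/7$, and hence density at most $1.1$. The exceptional event has probability at most $0.07$, which proves item 4. ∎

For $\|v\|_\infty\le1$, let $h_v$ be the linear map that multiplies block $i$ by $v_i/100$ and sends the remainder to $0$. Write $\mathcal D_vf=\langle\nabla f,h_v\rangle$. Then

$$
\mathcal D_vp=v,\qquad\mathcal D_v\Theta=0. \tag{18}
$$

On the support of $Y$ we have $\|h_v(x)\|\le3n/100$. By (13), $\mathcal D_vY$ is therefore bounded by $1$ and $1$-Lipschitz. The same holds for its mean $\mathcal D_v\overline Y$.

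**Lemma 7 (Uniform averaging).** *Fix the keys. With probability at least $9/10$ over the lattices and signs,*

$$
\big|\mathbb E_q\mathcal D_v(Y-\overline Y)\big|\le3K2^{-n/12}
$$

*simultaneously for all $\|v\|_\infty\le1$ and all $\varepsilon$-stationary $q$.*

*Proof.* Only the marginal of $q$ on the first $Kn\le n^2$ coordinates matters. Let $\mathcal K$ be the set of Gaussian laws on these coordinates that satisfy $\mathbb E\|X\|^2\le6n^2$ and item 3 of Lemma 6. This set is deterministic, and it contains the marginal of every $\varepsilon$-stationary law.

Fix $q\in\mathcal K$ and a coordinate vector $v$. Then

$$
\mathbb E_q\mathcal D_vY=\sum_\omega\mathbb E_q\big[\mathbf 1\{\omega(X)=\omega\}\,\mathcal D_vY(X)\big].
$$

The summands are independent. Each is bounded in absolute value by $q_\omega:=q(\omega(X)=\omega)$, and $\sum_\omega q_\omega^2\le2^{-n/3}$. By Hoeffding's inequality, the sum deviates from its mean by more than $\delta:=2^{-n/12}$ with probability at most $2\exp(-2^{n/6}/2)$.

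In the coordinates $(m,\Sigma^{1/2})$, the set $\mathcal K$ lies in a ball of radius $3n$ and dimension at most $2n^4$. It therefore contains a $\delta$-net of size $\exp(O(n^5))$. A union bound over this net and the $K$ coordinate vectors fails with probability below $1/10$.

The map $q\mapsto\mathbb E_q\mathcal D_v(Y-\overline Y)$ is $2$-Lipschitz in these coordinates. The bound $3\delta$ thus holds on all of $\mathcal K$ for coordinate vectors $v$. Linearity in $v$ completes the proof. ∎

**Lemma 8 (Stationary Gaussians reveal the last key).** *On the event of Lemma 7, the point $\bar p(q)$ touches $J$ for every $\varepsilon$-stationary $q$.*

*Proof.* Suppose $\bar p=\bar p(q)$ does not touch $J$, and let $v$ be the direction from Lemma 3. Since $\mathbb E\|h_v(X)\|^2\le n^2$, inequality (15) gives

$$
\frac n{100}\sum_{i=1}^Kv_i\,\mathbb E_q[r_ia(r_i)-1]+\mathbb E_q\mathcal D_v\overline Y+\mathbb E_q\mathcal D_v(Y-\overline Y)\le n\varepsilon. \tag{19}
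$$

We bound the three terms from below.

*First term.* On $\mathcal G$, each $v_i(r_ia(r_i)-1)$ is nonnegative. Indeed, by (11) it vanishes unless $|p_i(X)|>50\log4>69$. In that case $\|\bar p\|_\infty>50$, so $v_i\bar p_i\ge0$. Moreover, $r_ia(r_i)-1$ is then zero or has the sign of $p_i(X)$, which is the sign of $\bar p_i$. By Lemma 6 and Cauchy–Schwarz, the contribution of $\mathcal G^c$ is at least $-O(n^3e^{-cn/2})$.

*Second term.* On $\mathcal G$, the points $p(X)-u/200$ with $b(u)\ne0$ lie within $3/400$ of $\bar p$. Lemma 3, together with (14) and (18), gives

$$
\mathcal D_v\overline Y(X)\ge\frac{\alpha\Theta(X)}{2M}\cdot\frac12\int b\ge\frac{\alpha\Theta(X)}{8M}.
$$

By items 2 and 4 of Lemma 6 and by (10),

$$
\mathbb E_q\mathcal D_v\overline Y\ge\frac{\alpha}{16M}-2Ke^{-cn}\ge6n\varepsilon-2Ke^{-cn}.
$$

*Third term.* It is at least $-3K2^{-n/12}$ by Lemma 7.

Choose $c_2$ so large that the three exponentially small errors sum to at most $\varepsilon$. The left side of (19) is then at least $5n\varepsilon$, a contradiction. ∎

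### C.3 Proof of Theorem 2

We have $Kn=O(c_2\log^2(1/\varepsilon))$, so the construction fits in dimension $d$ for a suitable $c_0$. Items 1 and 2 follow from Lemma 5. For a suitable $c_1$ and small $\varepsilon$, we also have $J^3\ge\varepsilon^{-3}/\log^{c_1}(1/\varepsilon)$.

Take a VI algorithm that makes at most $J^3$ queries. We simulate it in the coin game. The simulator draws the lattices $\Gamma_\omega$ itself. The terms of (12) have disjoint closed supports, so $V$ is determined in a neighborhood of any query point by the lattices and at most one sign $\xi_{\omega,\theta}$. When that sign is first needed, the simulator queries the coin game at $\theta$ and stores the answer. This reproduces exactly the joint law of the keys and the algorithm's run on the random target (12), using at most $J^3$ coins.

When the algorithm outputs $q$, the simulator outputs $\bar p(q)$, clipped to $Q$. By Lemma 4, this point touches $J$ with probability at most $1/10$. By Lemmas 6–8, the probability that $q$ is $\varepsilon$-stationary is at most $1/10+1/10$. This probability is an average over $V$, so some realization of $V$ satisfies item 3. ∎
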